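\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}
\newcommand{\coop}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\X}{\mathbf{X}}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\St}{\mathit{St}}
\newcommand{\ATL}{\mathsf{ATL}}
\newcommand{\PATL}{\mathsf{PATL}}
\newcommand{\ir}{\mathrm{ir}}
\newcommand{\NP}{\mathbf{NP}}
\newcommand{\Deltwo}{\mathbf{\Delta}_2^{\mathbf{P}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ask}{\mathit{ask}}
\newcommand{\set}{\mathit{set}}
\newcommand{\zero}{\mathit{zero}}
\newcommand{\win}{\mathit{win}}
\newcommand{\lose}{\mathit{lose}}

\title{A Direct Proof of $\Deltwo$-Completeness for $\PATL$ Model Checking\\
with Uniform Memoryless Deterministic Strategies}
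\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belardinelli, Jamroga, Mittelmann and Murano showed that model checking the
logic $\PATL$ on explicitly given stochastic games with imperfect information
is $\Deltwo$-complete, when coalitions play uniform memoryless deterministic
strategies and their opponents are unrestricted. Their proof imports the
hardness of $\ATL$ with imperfect information and an algorithm for Markov
decision processes. We give a short proof that uses neither. The only
complexity results it quotes are the Cook--Levin theorem and the
polynomial-time computation of determinants. For hardness, a single agent walks
through one CNF formula, extended by three states for each oracle answer and
for the output. For membership, one certificate handles all four probability
comparisons.
\end{abstract}

\section{Introduction}

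An agent in a multi-agent system may be unsure both of where it is and of what
its actions will do. A delivery robot, for instance, may confuse two corridors,
and its wheels may slip with a known probability. If its controller has no
memory, then it has to act in the same way in both corridors. Probabilistic
Alternating-time Temporal Logic ($\PATL$) expresses what a coalition of such
agents can guarantee, and with what probability.

\citet{BJMM23} proved that model checking $\PATL$ in this setting is complete
for $\Deltwo=\mathbf{P}^{\NP}$, provided that the coalition does not randomize.
Their argument is brief because it quotes the two hard steps. Written out, the
lower bound is a chain of three reductions. Oracle computations are reduced to
sequentially nested satisfiability (SNSAT) \citep{LMS01}. SNSAT is reduced to
model checking $\ATL_\ir$, through a game between a verifier and a refuter
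\citep{JD06}. A best-response argument then carries the result over to $\PATL$.
The upper bound calls a model checker for Markov decision processes (MDPs),
which is usually built from graph preprocessing and linear programming,
separately for minimal and maximal probabilities
\citep[Section~10.6]{BK08}.

In this paper we prove the same theorem directly. The lower bound becomes one
reduction, with no SNSAT, no opponent and no best responses. The idea is that
one CNF formula can exclude all wrong ``yes'' answers of the oracle at once. The
nested modalities then only have to exclude wrong ``no'' answers, which they do
by blocking states on a single path. For the upper bound we guess the opponents'
best response together with the coalition's strategy, and verify it by reading
off coefficients of polynomials. This needs no linear programming and no graph
preprocessing, and it treats minima and maxima together.

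\head{Related Work.}
$\ATL$ is due to \citet{AHK02}, and $\PATL$ to \citet{CL07}. The variant
$\ATL_\ir$, with imperfect information and no recall, was studied by
\citet{Sch04}. Like \citet{BJMM23}, we follow his scheme of guessing a strategy
for each subformula. \citet{BKMM26} extend the probabilistic setting to bounded
memory and perturbed transitions.

Our lower bound combines three known ideas. Memoryless strategies encode truth
assignments in the $\NP$-hardness proofs of \citet{Lit94} and \citet{Sch04}.
The description of correct oracle answers as a lexicographic maximum is due to
\citet{Kre88}. Nested formulas in which each level consults the previous one
appear in \citet{LMS01} and \citet{JD06}, and our formulas are modelled on
theirs. What we add is the three-state gadget that joins these ideas. Recently,
\citet{HMMT26} used a lexicographic maximum problem to prove
$\mathbf{P}^{\mathbf{NEXP}}$-hardness of $\ATL_\ir$ on succinct models, and
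\citet{BHMST26} used SNSAT to prove $\Deltwo$-hardness of a logic for teams
that randomize independently.

The technique behind our upper bound is classical. It uses the contraction
argument of \citet{Sha53} and the observation of \citet{Bla62} that one policy
is optimal for all discount factors near $1$. \citet{HDK85} compute such
policies by working with rational functions of the discount factor. We prove
the part that we need. Other certificates for reachability in MDPs are given by
\citet{FJB20} and \citet{CQSWWZ25}. \citet{BHMST26} also certify a single
opponent response by local inequalities, for limit-sure reachability.

\section{Preliminaries}

Let $\mathrm{Ag}$, $\mathrm{Ac}$ and $\mathrm{AP}$ be finite non-empty sets of
agents, actions and atomic propositions. Our setting is that of \citet{BJMM23}.

\head{Concurrent Game Structures.}
A \emph{stochastic concurrent game structure with imperfect information} (CGS)
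has a finite set $\St$ of states, each labelled with a subset of $\mathrm{AP}$.
At each state $s$, each agent has a non-empty set of legal actions, and each
tuple $\mathbf{c}$ of legal actions, one per agent, determines a probability
distribution $\delta(s,\mathbf{c})$ on $\St$. Each agent $a$ also has an
equivalence relation $\sim_a$ on $\St$, and has the same legal actions in
equivalent states. The CGS is \emph{deterministic} if every
$\delta(s,\mathbf{c})$ is concentrated on one state. Structures are given
explicitly, by tables, with rational probabilities written in binary.

\head{Plays and Strategies.}
A \emph{history} is a finite non-empty sequence of states, and a \emph{play} is
an infinite one. A \emph{general strategy} for an agent maps each history to a
distribution on the agent's legal actions at its last state. A \emph{uniform
memoryless deterministic strategy} for $a$ picks one legal action at each
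state, the same one in $\sim_a$-equivalent states. A start state and one
strategy per agent induce a probability measure on plays in the usual way, with
the agents randomizing independently.

\head{Complexity.}
The class $\Deltwo$ consists of the languages decided in polynomial time with a
SAT oracle. Hardness refers to polynomial-time many-one reductions. We quote two
facts.
\begin{itemize}
\item \emph{Cook--Levin} \citep{Coo71}. Let $R$ be a set of pairs of strings
that belongs to $\NP$. From $w$ and $m$ (in unary) one can compute in polynomial
time a CNF formula, over $x_1,\dots,x_m$ and auxiliary variables, such that
$x\in\{0,1\}^m$ extends to a satisfying assignment iff $(w,x)\in R$.
\item \emph{Determinants} \citep{Edm67}. The determinant of a rational matrix
can be computed in polynomial time.
\end{itemize}

\section{Probabilistic $\ATL$}

Formulas of $\PATL$ are generated by
\[
\varphi ::= p \mid \neg\varphi \mid \varphi\lor\varphi \mid
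\coop{C}^{\bowtie d}\X\varphi \mid \coop{C}^{\bowtie d}(\varphi\U\varphi),
\]
with $p\in\mathrm{AP}$, $C\subseteq\mathrm{Ag}$, a rational $d\in[0,1]$, and
${\bowtie}\in\{\le,<,>,\ge\}$.

\head{Semantics.}
Formulas are evaluated at states, and the propositional cases are as usual. A
play $\pi_0\pi_1\cdots$ satisfies $\X\varphi$ if $\pi_1\models\varphi$. It
satisfies $\varphi_1\U\varphi_2$ if, for some $k\ge0$, we have
$\pi_k\models\varphi_2$ and $\pi_j\models\varphi_1$ for all $j<k$. Finally,
\[
s\models\coop{C}^{\bowtie d}\psi
\quad\text{iff}\quad
\exists\sigma\ \forall\tau:\ \Pr\nolimits_s^{\sigma,\tau}(\psi)\bowtie d .
\]
Here $\sigma$ gives a uniform memoryless deterministic strategy to each member
of $C$, and $\tau$ gives a general strategy to each of the other agents, the
\emph{opponents}. The induced measure on plays from $s$ is
$\Pr_s^{\sigma,\tau}$. The \emph{model-checking problem} asks, for a CGS, a
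state $s$ and a formula $\varphi$, whether $s\models\varphi$.

\section{Strategies as Truth Assignments}\label{sec:example}

The following example is the base of our reduction. Let $F$ be a CNF formula
with at least one clause and no empty clause. The deterministic CGS
$\mathcal{G}_F$ has one agent $a$, whose actions $0$ and $1$ are always legal.
It has two absorbing states, $\win$ and $\lose$, and one state for each
occurrence of a literal in $F$.

The state of a literal \emph{tests} its variable: the action played there is
read as the value of that variable. If this value makes the literal true, the
play moves to the first literal of the next clause, or to $\win$ if there is no
next clause. Otherwise it moves to the next literal of the same clause, or to
$\lose$ if there is none. Distinct states are $\sim_a$-equivalent iff they test
the same variable.

Apart from the irrelevant choices at $\win$ and $\lose$, a uniform memoryless
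deterministic strategy is thus a truth assignment. Its play from the first
literal of $F$ reaches $\win$ iff the assignment satisfies $F$. For instance,
for $F=(\neg x_1\lor\neg x_2)\land(x_1\lor x_2)$, the strategy $x_1=1$, $x_2=0$
visits $\neg x_1$, $\neg x_2$, $x_1$ and then $\win$.

\section{Model Checking Complexity}

We now prove the theorem of \citet{BJMM23}, which is the first sentence of the
following statement.

\begin{theorem}
When coalitions use uniform memoryless deterministic strategies, the
model-checking problem for $\PATL$ over explicitly given CGSs is
$\Deltwo$-complete. Hardness holds already for deterministic CGSs with one
agent and two actions, and formulas whose only probability bound is ${\ge}\,1$.
\end{theorem}

\begin{proof}[Proof of the lower bound]
Let $M$ be a polynomial-time machine with a SAT oracle, and let $w$ be an input.
After adding a clock and dummy queries, we may assume that $M$ halts in
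polynomial time and asks exactly $m-1$ queries, whatever answers it receives,
where $m\ge1$ is a polynomial in $|w|$. Let $z_1,\dots,z_{m-1}$ be the answers in
the correct run on $w$, and let $z_m$ be its output. We have to express that
$z_m=1$.

\step{The CNF formula.}
Call $x\in\{0,1\}^m$ \emph{plausible} if, in the run on $w$ with answers
$x_1,\dots,x_{m-1}$, every query answered $1$ is satisfiable and the output is
$x_m$. The string $z$ is plausible. Since the answers determine the output, any
other plausible $x$ first differs from $z$ at some $j<m$. The two runs ask the
same $j$th query, so we cannot have $x_j=1$ and $z_j=0$. Hence $z$ is the
lexicographically greatest plausible string.

Plausibility is an $\NP$ property of $(w,x)$. Let $F$ be the CNF formula that
Cook--Levin provides for it. It is satisfiable, and we may assume that it has
at least one clause. For $1\le i\le m$,
\begin{equation}\label{eq:lex}
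z_i=1 \iff
F \text{ has a satisfying assignment with } x_i=1
\text{ and } x_j\ge z_j \text{ for all } j<i .
\end{equation}
Indeed, if $z_i=1$, take a satisfying extension of $z$. If $z_i=0$, such an
assignment would give a plausible string greater than $z$.

\step{The structure.}
Take $\mathcal{G}_F$ from Section~\ref{sec:example}, and call its first literal
state $\set_0$. For $j=1,\dots,m$, add three states, all of which test $x_j$:
\begin{center}
\begin{tabular}{lll}
\toprule
state & successor on action $1$ & successor on action $0$\\
\midrule
$\ask_j$  & $\set_{j-1}$ & $\lose$\\
$\set_j$  & $\set_{j-1}$ & $\zero_j$\\
$\zero_j$ & $\ask_j$     & $\set_{j-1}$\\
\bottomrule
\end{tabular}
\end{center}
As before, distinct states are equivalent iff they test the same variable, so
strategies are still assignments. The proposition $\mathsf{ask}$ labels exactly
the states $\ask_j$, and $\mathsf{win}$ labels only $\win$.

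Consider the play from $\ask_i$ under an assignment $x$. If $x_i=0$, it moves to
$\lose$. If $x_i=1$, it descends through $\set_{i-1},\dots,\set_0$, visiting
$\zero_j$ for exactly those $j<i$ with $x_j=0$. It then reaches $\win$ iff $x$
satisfies $F$. This play never takes the edge from $\zero_j$ to $\ask_j$,
because the agent enters $\zero_j$ by action $0$ and must repeat that action.
The edge is there for the operator $\X$ to look along.

\step{The $\PATL$ formula.}
Define
\[
\Phi_0=\mathsf{ask},\qquad
\Phi_{k+1}=\mathsf{ask}\land
\coop{a}^{\ge1}\Bigl(\bigl(\neg\coop{a}^{\ge1}\X\Phi_k\bigr)\U\mathsf{win}\Bigr).
\]
We show by induction on $k\le m$ that, for $1\le i\le k$, we have
$\ask_i\models\Phi_k$ iff $z_i=1$. For $k=0$ there is nothing to prove. Assume
the claim for some $k<m$, and let $1\le i\le k+1$.

The guard $\neg\coop{a}^{\ge1}\X\Phi_k$ says that no successor satisfies
$\Phi_k$. Only the states $\ask_j$ can satisfy $\Phi_k$, and the only edge into
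$\ask_j$ comes from $\zero_j$. So the guard can fail only at the states
$\zero_j$. For $j<i$ it fails at $\zero_j$ iff $z_j=1$, by the induction
hypothesis. Hence $\ask_i\models\Phi_{k+1}$ iff some assignment satisfies $F$,
has $x_i=1$, and has no $j<i$ with $x_j=0$ and $z_j=1$. By~\eqref{eq:lex}, this
is equivalent to $z_i=1$.

In particular, $M$ accepts $w$ iff $\ask_m\models\Phi_m$. As $\Phi_k$ occurs once
in $\Phi_{k+1}$, the formula $\Phi_m$ has length $O(m)$, and the reduction takes
polynomial time.\footnote{The reduction works for any fixed sets $\mathrm{Ag}$,
$\mathrm{Ac}$, $\mathrm{AP}$ with $|\mathrm{Ac}|\ge2$. Give each further agent a
single legal action. If there is only one proposition $p$, put it on $\win$ and
on all $\ask_j$. Then read $\mathsf{win}$ as $p\land\coop{a}^{\ge1}\X p$ and
$\mathsf{ask}$ as $p\land\neg\coop{a}^{\ge1}\X p$.}
\end{proof}

\begin{proof}[Proof of the upper bound]
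We evaluate all subformulas at all states, innermost first. This raises
polynomially many questions of the form $s_0\models\coop{C}^{\bowtie d}\psi$,
where $\psi$ is $\X B$ or $A\U B$ for known sets $A,B\subseteq\St$. It suffices
to show that these questions are in $\NP$.

Guess the coalition's strategy $\sigma$, and omit it from the notation
$\Pr_s^{\sigma,\tau}$. A \emph{reply} at $s$ is a tuple $c$ of legal actions of
the opponents (the empty tuple if there are none). For $\psi=\X B$, check that
$\delta(s_0,(\sigma(s_0),c))(B)\bowtie d$ for each reply $c$. This is enough,
since randomizing only gives convex combinations of these numbers.

Now let $\psi=A\U B$. Put $\eta=1$ if ${\bowtie}\in\{\ge,>\}$ and $\eta=-1$
otherwise, so that the opponents always want to minimize
$\eta\Pr_{s_0}^\tau(\psi)$. Let $b$ be $\eta$ times the indicator vector of $B$.
Let $p_c(s,t)=\delta(s,(\sigma(s),c))(t)$ for $s\in A\setminus B$, and
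$p_c(s,t)=0$ for all other $s$.

\step{Discounting.}
Let $E_k$ be the event that $\pi_0,\dots,\pi_{k-1}\in A\setminus B$ and
$\pi_k\in B$. These events partition $\psi$. For $0<\eps<1$, define
\[
V^\tau_\eps(s)=\eta\sum_{k\ge0}(1-\eps)^k\Pr\nolimits_s^\tau(E_k)\ \in[-1,1].
\]
By monotone convergence, $V^\tau_\eps(s)\to\eta\Pr_s^\tau(\psi)$ as
$\eps\downarrow0$. Conditioning on the first step gives
\begin{equation}\label{eq:step}
V^\tau_\eps(s)=b(s)+(1-\eps)\sum_c\tau(s)(c)\sum_t p_c(s,t)\,V^{\tau_s}_\eps(t),
\end{equation}
where $\tau(s)(c)$ is the probability of the first reply $c$, and
$\tau_s(h)=\tau(sh)$ for each history $h$. The map $H_\eps$ on
$\mathbb{R}^{\St}$ given by
\[
(H_\eps v)(s)=b(s)+(1-\eps)\min_c\sum_t p_c(s,t)\,v(t)
\]
is a contraction in the maximum norm. Its iterates therefore converge to its
unique fixed point $v_\eps$. By~\eqref{eq:step} and induction on $k$, we have
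$V^\tau_\eps\ge H_\eps^k(-\mathbf{1})$ for all $\tau$. Hence
$V^\tau_\eps\ge v_\eps$ for all $\tau$.

\step{The certificate.}
A \emph{table} $\rho$ fixes one reply at each state. It is a particular choice
of $\tau$, since the opponents need not play uniformly. With
$P_\rho(s,t)=p_{\rho(s)}(s,t)$, equation~\eqref{eq:step} becomes
\begin{equation}\label{eq:linear}
\bigl(I-(1-\eps)P_\rho\bigr)V^\rho_\eps=b .
\end{equation}
The matrix on the left is invertible for $0<\eps\le1$, because $P_\rho$ is
non-negative with row sums at most $1$. If $\rho$ picks replies that attain the
minima in $H_\eps v_\eps$, then $v_\eps$ also solves~\eqref{eq:linear}, and so
$V^\rho_\eps=v_\eps$. There is such a table for each $\eps$, and there are
finitely many tables. Hence some table satisfies
\begin{equation}\label{eq:cert}
H_\eps V^\rho_\eps=V^\rho_\eps\quad\text{for arbitrarily small }\eps>0 .
\end{equation}
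Any table satisfying~\eqref{eq:cert} has $V^\rho_\eps=v_\eps\le V^\tau_\eps$ for
these $\eps$ and all $\tau$. In the limit,
$\eta\Pr_{s_0}^\rho(\psi)\le\eta\Pr_{s_0}^\tau(\psi)$ for all $\tau$. Therefore
$\sigma$ succeeds against every $\tau$ iff some table $\rho$ satisfies
both~\eqref{eq:cert} and $\Pr_{s_0}^\rho(\psi)\bowtie d$. We guess $\rho$.

\step{Checking the certificate.}
Cramer's rule applied to~\eqref{eq:linear} gives
$V^\rho_\eps(s)=N_s(\eps)/D(\eps)$, with $D(\eps)=\det(I-(1-\eps)P_\rho)$. The
determinants $D$ and $N_s$ are polynomials in $\eps$ of degree at most $|\St|$.
We compute them in polynomial time by evaluating at $\eps=0,1,\dots,|\St|$ and
interpolating. As $D(1)=1$ and $D$ has no zero in $(0,1]$, it is positive there.
So $H_\eps V^\rho_\eps=V^\rho_\eps$ iff, for all states $s$ and replies $c$, the
polynomial
\[
Q_{s,c}=b(s)D+(1-\eps)\sum_t p_c(s,t)N_t-N_s
\]
is non-negative at $\eps$. Here we use that $Q_{s,\rho(s)}=0$,
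by~\eqref{eq:linear}.

For all small $\eps>0$, a non-zero polynomial has the sign of its lowest-order
non-zero coefficient. Thus~\eqref{eq:cert} holds iff this coefficient is
positive in each non-zero $Q_{s,c}$. Finally,
$\eta\Pr_{s_0}^\rho(\psi)=\lim_{\eps\downarrow0}N_{s_0}/D$. This limit is finite,
so it is the ratio of the coefficients of $\eps^r$ in $N_{s_0}$ and in $D$,
where $\eps^r$ is the lowest power occurring in $D$. Both conditions on $\rho$
can therefore be checked in polynomial time.
\end{proof}

\section{Discussion}

The lower bound uses neither chance nor an opponent. The hardness comes from
one forgetful agent and from nesting under negation. With the superscripts
${\ge}\,1$ erased, the same reduction applies to single-agent $\ATL_\ir$ under
the objective semantics, in which a strategy has to succeed from the actual
state only.

In the upper bound, discounting does the work of the usual graph preprocessing.
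Suppose that opponents who want to avoid $B$ can either stay at a state or move
to $B$. Without discounting, the bad table that moves to $B$ passes the local
optimality test, since delaying by one step changes nothing. With discounting,
the delay lowers the value from $1-\eps$ to $(1-\eps)^2$, and the table is
rejected.

The upper bound depends on explicit transition tables and on the fact that the
coalition's strategy has a short description. We make no claim here about
randomized coalition strategies, succinct models, or $\PATL^*$.

\end{document}
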